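\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bb}{\boldsymbol{\beta}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}

\title{A Short Proof of the Privacy Theorem for Distributed Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Gratton, Venkategowda, Arablouei, and Werner on the distributed zeroth-order ADMM (D-ZOA). The theorem models the error of the primal update as Gaussian and concludes that each iteration is $(\epsilon,\delta)$-differentially private. We differentiate the probability $h$ of an arbitrary event with respect to the mean of the output. One elementary inequality then shows that $\log(h+\delta/2)$ is Lipschitz, and the theorem follows. No likelihood ratio, tail bound, or moment bound is needed. The proof covers every $\delta\in(0,1)$ and yields a smaller additive privacy parameter from slightly less noise. We also show that the Gaussian model need only hold approximately, but that the theorem is false if the model is dropped.
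\end{abstract}

\begin{IEEEkeywords}
Differential privacy, distributed optimization, Gaussian mechanism, zeroth-order methods.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{gents} that learn a common model over a network can keep their data to themselves, but the estimates they exchange still depend on those data. The usual protection is to add noise to each estimate. When the agents only have access to function values, their local solvers are already random, and one may hope that this randomness is protection enough.

Gratton \emph{et al.} \cite{source} pursue this idea with D-ZOA, which combines the alternating direction method of multipliers (ADMM) with a zeroth-order solver. They model the solver's output as the exact primal update plus isotropic Gaussian noise. Their main result \cite[Theorem 1]{source} gives a noise level at which each iteration is $(\epsilon,\delta)$-differentially private. This paper is about the proof of that result.

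\subsection{Related Work}

The proof in \cite{source} bounds the sensitivity of the exact update and then adapts the analysis of the Gaussian mechanism in \cite[Theorem A.1]{DR}, which estimates both tails of a log-likelihood ratio. The works in \cite{LNP,Vinterbo} use only one tail, which gives the shortest earlier argument that we know. The work in \cite{BW} characterizes the privacy of Gaussian noise exactly through the normal distribution function. The works in \cite{Mironov,CKS} convert moments of the likelihood ratio into an $(\epsilon,\delta)$ guarantee. All of these compare the two output densities directly.

The technique closest to ours comes from certified robustness. The authors of \cite[Appendix A]{Salman} bound the gradient of a Gaussian-smoothed classifier and deduce that its composition with the normal quantile function is Lipschitz. The underlying sharp gradient bound goes back to \cite{BL}. Privacy with $\delta=0$ is formulated as a Lipschitz condition on log-probabilities in \cite{KHP}. Absorbing $\delta$ by shifting the probabilities is familiar from group privacy. Our sensitivity bound is the standard stability argument for strongly convex minimization \cite{BE,CMS}.

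Regarding the model itself, the work in \cite{Gupta} shows that zeroth-order gradient descent is not private in general. The work in \cite{WT} observes that the analysis of D-ZOA omits the error of the Gaussian approximation, and proves privacy for a different estimator.

\subsection{Contributions}

We prove \cite[Theorem 1]{source} in the model in which it is stated, without using any lemma of \cite{source} or any known privacy theorem. Our observation is that a crude affine form of the gradient bound of \cite{BL,Salman} suffices. This form has a one-line proof, and it integrates directly to the inequality that defines differential privacy. We have not seen the Gaussian mechanism analyzed in this way.

The conclusion is stronger than the original one. The constant $2.1$ in the variance becomes $2$, and the additive term $\delta$ becomes $(e^\epsilon-1)\delta/2$. The margin gained allows some error in the Gaussian model.

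That model is a hypothesis here, as it is in \cite{source}, where it is adopted as a central-limit approximation. We show by an example that the remaining hypotheses do not imply the theorem. The composition and convergence results of \cite{source} are not considered.

\subsection{Paper Organization}

Sections \ref{sec:model} and \ref{sec:alg} recall the learning problem and the algorithm. Section \ref{sec:dp} states the results and compares the proof with earlier ones, and Section \ref{sec:conc} concludes. The entire proof of the main theorem is in Appendices A and B.

\subsection{Mathematical Notations}

Bold lowercase letters are column vectors, $\norm{\cdot}$ is the Euclidean norm, and $\log$ is the natural logarithm. We write $\mathbf{I}_P$ for the $P\times P$ identity matrix, $1_A$ for the indicator of an event $A$, and $\mathcal{N}(\cdot,\cdot)$ for a normal law. The standard normal density is $\phi(w)=e^{-w^2/2}/\sqrt{2\pi}$.

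\section{System Model}\label{sec:model}

There are $K$ agents on an undirected graph. Agent $k$ has a nonempty neighborhood $\mathcal{N}_k$ and a private dataset $\mathcal{D}_k$ of $N_k$ samples $(\mathbf{x}_{k,j},y_{k,j})$. The agents jointly minimize $\sum_k f_k(\bb)$ over $\bb\in\mathbb{R}^P$, where
\begin{equation*}
f_k(\bb)=\frac{1}{N_k}\sum_{j=1}^{N_k}\ell(\mathbf{x}_{k,j},y_{k,j};\bb)+\frac{\eta}{K}R(\bb)
\end{equation*}
and $\eta>0$. The loss $\ell$ and the regularizer $R$ are real-valued and convex in $\bb$. Neither needs to be differentiable.

\section{Non-Smooth Distributed Learning}\label{sec:alg}

We recall the two loops of D-ZOA in their local form and then specify the privacy requirement.

\subsection{Distributed ADMM Algorithm}

Let $\rho>0$. Agent $k$ maintains a primal variable $\bb_k^{(m)}$ and a dual variable $\boldsymbol{\gamma}_k^{(m)}$, both zero at $m=0$. Its objective at iteration $m$ is
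\begin{equation}\label{eq:F}
\begin{aligned}
\mathcal{F}(\bb)={}&f_k(\bb)+\bb^\mathsf{T}\boldsymbol{\gamma}_k^{(m-1)}\\
&+\rho\sum_{l\in\mathcal{N}_k}\norm{\bb-\tfrac12\bigl(\bb_k^{(m-1)}+\bb_l^{(m-1)}\bigr)}^2.
\end{aligned}
\end{equation}
This function is strongly convex, so it has a unique minimizer $\breve{\bb}_k^{(m)}$, called the exact update. The agent computes and shares an approximation $\bb_k^{(m)}$ of it and sets
\begin{equation*}
\boldsymbol{\gamma}_k^{(m)}=\boldsymbol{\gamma}_k^{(m-1)}+\rho\sum_{l\in\mathcal{N}_k}\bigl(\bb_k^{(m)}-\bb_l^{(m)}\bigr).
\end{equation*}

\subsection{Zeroth-Order Method}

The approximation is $\bb_k^{(m)}=\mathbf{b}_T$, where $\mathbf{b}_0=\mathbf{0}$ and $\mathbf{b}_t=\mathbf{b}_{t-1}-\alpha_t\mathbf{g}_t$. Here $\mathbf{g}_t$ averages $J$ independent draws of the two-point estimator \cite{Duchi}
\begin{equation}\label{eq:est}
\frac{\mathcal{F}(\mathbf{b}_{t-1}+u_1\boldsymbol{\nu}_1+u_2\boldsymbol{\nu}_2)-\mathcal{F}(\mathbf{b}_{t-1}+u_1\boldsymbol{\nu}_1)}{u_2}\,\boldsymbol{\nu}_2
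\end{equation}
with independent $\boldsymbol{\nu}_1,\boldsymbol{\nu}_2\sim\mathcal{N}(\mathbf{0},\mathbf{I}_P)$. The smoothing constants $u_1,u_2>0$ may depend on $t$. The step-size $\alpha_t$ is a tunable multiple of $t^{-1/2}$.

\subsection{Privacy}

The adversary sees the shared estimates. As in \cite{source}, the privacy of iteration $m$ is assessed with the earlier messages held fixed. These determine $\boldsymbol{\gamma}_k^{(m-1)}$, so the data enter \eqref{eq:F} only through $f_k$. From now on, we fix $k$, $m$, and arbitrary earlier messages. We write $\bb_{\mathcal{D}}$ and $\breve{\bb}_{\mathcal{D}}$ for the shared and exact updates when $\mathcal{D}_k=\mathcal{D}$. Two datasets are \emph{neighboring} if one is obtained from the other by replacing a single sample.

\begin{defi}
The iteration is $(\epsilon,\delta)$-differentially private if
\begin{equation}\label{eq:dp}
\Pr[\bb_{\mathcal{D}}\in\mathcal{O}]\le e^\epsilon\Pr[\bb_{\mathcal{D}'}\in\mathcal{O}]+\delta
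\end{equation}
for all neighboring $\mathcal{D},\mathcal{D}'$ and all Borel sets $\mathcal{O}\subseteq\mathbb{R}^P$.
\end{defi}

\section{Intrinsic Differential Privacy Guarantee}\label{sec:dp}

We first state the two hypotheses taken from \cite{source}. We then present the main theorem and examine the role of the first hypothesis.

\subsection{Primal Variable Distribution}

\textit{Assumption 1:} For every dataset $\mathcal{D}$,
\begin{equation}\label{eq:gauss}
\bb_{\mathcal{D}}\sim\mathcal{N}\bigl(\breve{\bb}_{\mathcal{D}},\sigma_k^2\mathbf{I}_P\bigr),
\end{equation}
where $\sigma_k>0$ does not depend on $\mathcal{D}$.

This is the model of \cite[Section IV-A]{source}. It defines the quantity $\sigma_k$ in \cite[Theorem 1]{source}, and the proof in \cite[Appendix D]{source} treats it as exact, with the same $\sigma_k$ for both datasets.

\subsection{$l_2$-Norm Sensitivity}

\textit{Assumption 2:} There is $c_1>0$ such that $\ell(\mathbf{x},y;\cdot)$ is $c_1$-Lipschitz for every admissible sample $(\mathbf{x},y)$.

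This is the bound $\norm{\nabla\ell}\le c_1$ of \cite[Assumption 3]{source}, in a form that also applies to non-smooth losses.

\begin{lem}\label{lem:sens}
Under Assumption 2, neighboring datasets satisfy
\begin{equation*}
\norm{\breve{\bb}_{\mathcal{D}}-\breve{\bb}_{\mathcal{D}'}}\le\frac{c_1}{\rho|\mathcal{N}_k|N_k}.
\end{equation*}
\end{lem}
\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix A.
\end{proof}

The same bound is stated in \cite[Lemma 3]{source}. The calculation there cancels gradients as though they were evaluated at a common point, although the two minimizers differ. Our proof compares function values instead.

\subsection{$(\epsilon,\delta)$-Differential Privacy Guarantee}

\begin{theo}\label{th:main}
Let $\epsilon>0$, $\delta\in(0,1)$, and
\begin{equation}\label{eq:sigma}
\sigma_k\ge\frac{c_1\sqrt{2\log(1.25/\delta)}}{\rho|\mathcal{N}_k|N_k\,\epsilon}.
\end{equation}
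Under Assumptions 1 and 2, all neighboring $\mathcal{D},\mathcal{D}'$ and all Borel sets $\mathcal{O}$ satisfy
\begin{equation}\label{eq:main}
\Pr[\bb_{\mathcal{D}}\in\mathcal{O}]+\frac{\delta}{2}\le e^\epsilon\Bigl(\Pr[\bb_{\mathcal{D}'}\in\mathcal{O}]+\frac{\delta}{2}\Bigr).
\end{equation}
In particular, each iteration is $(\epsilon,\delta)$-differentially private if $\epsilon\le\log 3$.
\end{theo}
\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix B.
\end{proof}

In \cite[Theorem 1]{source}, $\epsilon\in(0,1]$ and $\sigma_k$ equals the right-hand side of \eqref{eq:sigma} with $2.1$ in place of $2$. Since $1<\log3$ and \eqref{eq:dp} is trivial for $\delta\ge1$, Theorem~\ref{th:main} contains that result in full.

To see what the proof saves, put $c=\sqrt{2\log(1.25/\delta)}$ and let $\mu$ be the distance between the two means in units of $\sigma_k$. Once the sensitivity is known, the one-tailed argument has five steps:
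\begin{enumerate}
\item show that the log-likelihood ratio has law $\mathcal{N}(\mu^2/2,\mu^2)$;
\item reduce \eqref{eq:dp} to a tail probability by splitting $\mathcal{O}$;
\item check that $\mu=\epsilon/c$ is the worst case;
\item prove or quote a normal tail bound;
\item apply it at $c-\epsilon/(2c)$ and compare the result with $\delta$.
\end{enumerate}
The last threshold can be negative, so the full range of $\delta$ needs a further case. The proof in \cite{source} assumes $\delta\le0.01$ at this point, and the two-tailed condition used in \cite{DR} fails for some $\delta$ near $1$ \cite[Section 4]{Vinterbo}. The exact formula of \cite{BW} is numerically sharper than \eqref{eq:main}, but it must be derived and then estimated. The moment approach \cite{Mironov,CKS} needs a moment formula, a conversion inequality, and a choice of order.

Appendix B replaces these steps by one differentiation and the pointwise inequality \eqref{eq:key}. The offset $\mu^2/2$, which causes the shifted threshold and the extra case, is of second order and never appears in a first derivative.

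\subsection{Role of the Gaussian Model}

A central-limit argument can give only approximate normality. Theorem~\ref{th:main} leaves room for such an error.

\begin{cor}
Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and let \eqref{eq:sigma} and Assumption 2 hold. Suppose that, for every $\mathcal{D}$, the law of $\bb_{\mathcal{D}}$ and the normal law in \eqref{eq:gauss} differ by at most $\delta/30$ on every Borel set. Then the iteration is $(\epsilon,\delta)$-differentially private.
\end{cor}
\begin{proof}
Apply \eqref{eq:main} to the two normal laws and return to the true laws. The additive term is at most $(e-1)\delta/2+(1+e)\delta/30<\delta$.
\end{proof}

Some hypothesis on the law is necessary. Matching the variance is not enough, however large $J$ is.

\begin{prop}\label{prop:ex}
Fix the network, $\rho,\eta,u_1,u_2,\epsilon,\sigma_k>0$, and $\delta\in(0,1)$. Take $m=P=N_k=T=1$, admissible samples $(x,y)=(1,\pm1)$, $\ell(x,y;\beta)=-xy\beta$, and $R(\beta)=|\beta|$, so that Assumption 2 holds with $c_1=1$. For every sufficiently large $J$, there is a step-size for which the output of D-ZOA has variance exactly $\sigma_k^2$ under both datasets, yet \eqref{eq:dp} fails.
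\end{prop}
\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix C.
\end{proof}

The example tunes the step-size to a target noise level, as is done in \cite[Section VI]{source}. The output is then not centered at the exact update, contrary to \cite[Lemma 1]{source}. Hence Assumption 1 cannot be deduced from the description of the algorithm, and \cite[Theorem 1]{source} has to be read as a statement within the Gaussian model. This agrees with the findings of \cite{Gupta,WT} on zeroth-order randomness.

\section{Conclusion}\label{sec:conc}

We derived the per-iteration privacy theorem for D-ZOA from two facts. Replacing one sample moves the exact update only slightly, and under Gaussian noise the shifted log-probability of every event is Lipschitz in the mean. The argument gives a stronger inequality than the original and tolerates a small departure from normality. Whether a particular configuration of the solver is that close to the model has to be verified separately.

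\appendices

\section{Proof of Lemma \ref{lem:sens}}
\begin{proof}
Put $\kappa=\rho|\mathcal{N}_k|$. Let $\mathcal{F},\mathcal{F}'$ be the objectives \eqref{eq:F} for $\mathcal{D},\mathcal{D}'$, let $\mathbf{a},\mathbf{a}'$ be their minimizers, and put $d=\norm{\mathbf{a}-\mathbf{a}'}$. Since $\mathcal{F}-\kappa\norm{\cdot}^2$ is convex, for $\theta\in(0,1)$ we have
\begin{align*}
\mathcal{F}(\mathbf{a})&\le\mathcal{F}\bigl((1-\theta)\mathbf{a}+\theta\mathbf{a}'\bigr)\\
&\le(1-\theta)\mathcal{F}(\mathbf{a})+\theta\mathcal{F}(\mathbf{a}')-\kappa\theta(1-\theta)d^2.
\end{align*}
Subtracting $\mathcal{F}(\mathbf{a})$, dividing by $\theta$, and letting $\theta\to0$ gives $\kappa d^2\le\mathcal{F}(\mathbf{a}')-\mathcal{F}(\mathbf{a})$. Likewise, $\kappa d^2\le\mathcal{F}'(\mathbf{a})-\mathcal{F}'(\mathbf{a}')$. The function $\mathcal{F}-\mathcal{F}'$ is a difference of two losses divided by $N_k$, so it is $(2c_1/N_k)$-Lipschitz. Adding the two inequalities therefore gives $2\kappa d^2\le2c_1d/N_k$, whence $d\le c_1/(\kappa N_k)$.
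\end{proof}

\section{Proof of Theorem \ref{th:main}}
\begin{proof}
Put $c=\sqrt{2\log(1.25/\delta)}$. Since $c>\sqrt{2\log1.25}>2/3$,
\begin{equation}\label{eq:num}
\phi(c)=\frac{\delta}{1.25\sqrt{2\pi}}<\frac{\delta}{3}<\frac{c\delta}{2}.
\end{equation}
Fix $\mathcal{O}$ and let $\mathbf{z}\sim\mathcal{N}(\mathbf{0},\mathbf{I}_P)$. For $\mathbf{a}\in\mathbb{R}^P$, let $A$ be the event $\{\sigma_k(\mathbf{a}+\mathbf{z})\in\mathcal{O}\}$ and define
\begin{equation*}
h(\mathbf{a})=\Pr[A]=(2\pi)^{-P/2}\int_{\mathcal{O}/\sigma_k}e^{-\norm{\mathbf{s}-\mathbf{a}}^2/2}\,d\mathbf{s}.
\end{equation*}
The Gaussian decay permits differentiation under the integral, which gives $\nabla h(\mathbf{a})=\mathbb{E}[\mathbf{z}1_A]$.

For any unit vector $\mathbf{v}$, the variable $w=\mathbf{v}^\mathsf{T}\mathbf{z}$ is standard normal, and
\begin{equation}\label{eq:key}
w1_A\le c1_A+w1_{\{w>c\}}.
\end{equation}
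Indeed, both terms on the right are nonnegative, the first suffices when $w\le c$, and the second suffices when $w>c$. Taking expectations and using $\int_c^\infty w\phi(w)\,dw=\phi(c)$ and \eqref{eq:num}, we get
\begin{equation*}
\mathbf{v}^\mathsf{T}\nabla h\le ch+\phi(c)\le c\,(h+\delta/2).
\end{equation*}
Thus every derivative of $\log(h+\delta/2)$ in a unit direction is at most $c$, so this function is $c$-Lipschitz.

By Assumption 1, the probabilities in \eqref{eq:main} are the values of $h$ at $\breve{\bb}_{\mathcal{D}}/\sigma_k$ and $\breve{\bb}_{\mathcal{D}'}/\sigma_k$. By Lemma~\ref{lem:sens} and \eqref{eq:sigma}, these points are at most $\epsilon/c$ apart. This proves \eqref{eq:main}. If $e^\epsilon\le3$, then $(e^\epsilon-1)\delta/2\le\delta$, and \eqref{eq:dp} follows.
\end{proof}

\section{Proof of Proposition \ref{prop:ex}}
\begin{proof}
At $m=1$, we have $\mathcal{F}(\beta)=-y\beta+q(\beta)$, where $q(\beta)=(\eta/K)|\beta|+\rho|\mathcal{N}_k|\beta^2$ is even. At the starting point $0$, the estimator \eqref{eq:est} equals $-y\nu_2^2+U$, where
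\begin{equation*}
U=u_2^{-1}\bigl[q(u_1\nu_1+u_2\nu_2)-q(u_1\nu_1)\bigr]\nu_2.
\end{equation*}
The variable $U$ has finite moments and changes sign when $(\nu_1,\nu_2)$ does. Hence $\mathbb{E}[U]=\mathbb{E}[U\nu_2^2]=0$. The estimator thus has mean $-y$ and variance $V=2+\mathbb{E}[U^2]$, and $V$ depends on neither $y$ nor $J$.

Choose $\alpha_1=\sigma_k\sqrt{J/V}$. The output $\beta=-\alpha_1g_1$ has mean $\alpha_1y$ and variance $\alpha_1^2V/J=\sigma_k^2$. Chebyshev's inequality gives $\Pr[y\beta\le0]\le V/J$. The set $\mathcal{O}=(0,\infty)$ therefore has probability at least $1-V/J$ when $y=1$ and at most $V/J$ when $y=-1$. This violates \eqref{eq:dp} whenever $J>(1+e^\epsilon)V/(1-\delta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{source} C. Gratton, N. K. D. Venkategowda, R. Arablouei, and S. Werner, ``Privacy-preserving distributed zeroth-order optimization,'' arXiv:2008.13468, Aug. 2020.

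\bibitem{DR} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol. 9, pp. 211--407, 2014.

\bibitem{LNP} J. Le Ny and G. J. Pappas, ``Differentially private filtering,'' \emph{IEEE Trans. Autom. Control}, vol. 59, pp. 341--354, 2014.

\bibitem{Vinterbo} S. A. Vinterbo, ``A closed form scale bound for the $(\epsilon,\delta)$-differentially private Gaussian mechanism valid for all privacy regimes,'' arXiv:2012.10523, 2020.

\bibitem{BW} B. Balle and Y.-X. Wang, ``Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising,'' in \emph{Proc. ICML}, 2018.

\bibitem{Mironov} I. Mironov, ``R\'enyi differential privacy,'' in \emph{Proc. IEEE CSF}, 2017.

\bibitem{CKS} C. L. Canonne, G. Kamath, and T. Steinke, ``The discrete Gaussian for differential privacy,'' arXiv:2004.00010, 2020.

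\bibitem{Salman} H. Salman, G. Yang, J. Li, P. Zhang, H. Zhang, I. Razenshteyn, and S. Bubeck, ``Provably robust deep learning via adversarially trained smoothed classifiers,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{BL} D. Bakry and M. Ledoux, ``L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator,'' \emph{Invent. Math.}, vol. 123, pp. 259--281, 1996.

\bibitem{KHP} F. Koufogiannis, S. Han, and G. J. Pappas, ``Optimality of the Laplace mechanism in differential privacy,'' arXiv:1504.00065, 2015.

\bibitem{BE} O. Bousquet and A. Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol. 2, pp. 499--526, 2002.

\bibitem{CMS} K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, ``Differentially private empirical risk minimization,'' \emph{J. Mach. Learn. Res.}, vol. 12, pp. 1069--1109, 2011.

\bibitem{Gupta} D. Gupta, M. Razaviyayn, and V. Sharan, ``On the inherent privacy of zeroth-order projected gradient descent,'' in \emph{Proc. AISTATS}, 2025, pp. 1522--1530.

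\bibitem{WT} J. Wang and Y. Tang, ``Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators: Sampling geometry, convergence, and privacy guarantees,'' arXiv:2611.01373, 2026.

\bibitem{Duchi} J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, ``Optimal rates for zero-order convex optimization: The power of two function evaluations,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, pp. 2788--2806, 2015.

\end{thebibliography}

\end{document}
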